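# Estimating the Worst-Case Steps of Dolev *et al*'s BFS Algorithm from a Given Configuration Is PSPACE-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** Altisen and Bozga gave a potential function for Dolev *et al*'s BFS spanning tree algorithm under the unfair daemon, and expected it to lead to a tighter complexity analysis. We show how tight such a function can be. On $n$-node networks of unbounded degree, it is PSPACE-hard to approximate the length of the longest execution from a given configuration within a factor $2^{n^{1-\varepsilon}}$, for every fixed $\varepsilon>0$. It is also NP-hard to distinguish at most $n$ steps from more than $n^c$ steps, for every fixed $c$. Both results hold for configurations that are one bit away from a terminal one. They rest on an exact formula for the worst-case number of updates of a node after one distance is lowered by one. Over all networks, this number is at most $2\cdot 3^{(n-3)/6}$, and the bound is attained when $n\equiv 3 \pmod 6$.

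## 1 Introduction

A self-stabilizing algorithm [8] recovers from any transient fault in finite time. A standard way to prove this is to exhibit a potential function that decreases at every step. Such a proof also bounds the work that remains from each configuration. The best potential function is the length of the longest execution, and one would like to approach it with a function that can be evaluated.

We study this question for the BFS spanning tree algorithm of Dolev, Israeli and Moran [9], whose main rule sets each distance to one plus the smallest neighboring distance. Altisen and Bozga [1] proved its convergence under the unfair daemon with an explicit potential function. That function is built on the *non-smooth* edges, whose endpoints hold distances differing by at least two. They conclude by proposing it as a route to a tighter complexity analysis. We show that, unless P = PSPACE, every efficiently computable potential function is off by an almost exponential factor, even on configurations with a single non-smooth edge.

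*Related Work.* The round complexity of the algorithm is well understood [3, 7]. For steps, Devismes and Johnen [7] showed that no bound depending only on the topology exists, and gave exponential executions of the bounded-memory variants. The idea of multiplying updates along a chain of gadgets with disjoint paths comes from this line of work; it is also explained in [6]. These results exhibit slow instances. They do not address how to tell slow instances from fast ones.

An exact worst-case step count has been certified for Dijkstra's token ring [2], and simulation has been used to search for worst cases of self-stabilizing algorithms [12]. PSPACE-hardness is known for other fixed dynamics, such as BGP with routing policies given as input [10] and the simplex method with Dantzig's rule [11]. In our setting there are no policies or weights, and convergence is guaranteed.

Our counting problem can be read as counting glitches in a circuit of OR gates. Worst-case signal changes in circuits are studied, by other means, in [4]. Our reductions start from stochastic satisfiability [13, 14] and from independent set [15]. The second uses a graph product argument of Chalermsook, Laekhanukit and Nanongkai [5].

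*Contributions.* A *unit fault* lowers one distance of a terminal configuration by one. We prove the following.

- After a given unit fault, the worst-case number of steps is PSPACE-hard to approximate within $2^{n^{1-\varepsilon}}$ (Theorem 1). It is NP-hard to distinguish at most $n$ steps from more than $n^c$ (Theorem 2). The potential of [1] is within a factor $2^{O(n\log n)}$ on these configurations, so the power of $n$ in its exponent is optimal among efficient potentials, unless P = PSPACE.
- We give an exact recurrence for the worst-case number of updates of each node after a unit fault, in any network (Proposition 1). It yields the sharp bound $2\cdot3^{(n-3)/6}$ (Theorem 3).
- For unit faults, a quasi-polynomially tight step bound can be computed in polynomial time. If the degree is bounded, a bound within a factor $5n^2$ can be computed in polynomial time (Theorem 4).

The hardness results take the initial configuration as input and use networks of unbounded degree. The proofs have not been mechanized.

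*Organization.* Section 2 recalls the algorithm and describes unit faults. Section 3 introduces step bounds and our recurrence. Section 4 derives the hardness results from three propositions. Section 5 proves the first proposition and draws its other consequences. Section 6 proves the remaining two. Section 7 concludes.

## 2 Dolev *et al*'s BFS Spanning Tree Algorithm

We use the atomic-state version of [1]. The network is a connected undirected graph with $n$ nodes and a root $r$. Each node $p$ holds a value $p.d\in\mathbb N$ and a pointer $p.par$ to a neighbor. Let $Dist_p=1+\min\{q.d \mid q \text{ is a neighbor of } p\}$.

| Action | Node | Guard | Statement |
|---|---|---|---|
| $Root$ | $r$ | $r.d\ne0$ | $r.d:=0$ |
| $CD$ | $p\ne r$ | $p.d\ne Dist_p$ | $p.d:=Dist_p$ |
| $CP$ | $p\neq r$ | $p.d=Dist_p$ and $p.par.d+1\ne p.d$ | $p.par:=$ first neighbor $q$ with $q.d+1=p.d$ |

In a *step*, the unfair daemon picks a non-empty set of enabled nodes, which act simultaneously. An *execution* is a maximal sequence of steps. It is *central* if each step activates one node. Every execution is finite [1, 7]. It ends in a *terminal* configuration, where $p.d$ equals the distance $\delta(p)$ from $p$ to $r$.

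We regard the network as part of a configuration $\gamma$. Let $H(\gamma)$ be the largest number of steps of an execution from $\gamma$. Let $H_1(\gamma)\le H(\gamma)$ be the same quantity for central executions.

The *layer* $L_i$ consists of the nodes $p$ with $\delta(p)=i$. The neighbors of $p\in L_i$ in $L_{i-1}$ are its *predecessors*, and those in $L_{i+1}$ are its *successors*. We write $\mathrm{succ}(C)$ for the set of successors of the nodes of $C$. A *forward path* moves from each node to a successor, and may have length zero.

A *unit fault at* $s\ne r$ is a configuration obtained from a terminal one by decreasing $s.d$ by one. A node $p$ is *low* if $p.d=\delta(p)-1$. The next lemma says that, after a unit fault, each node acts as an OR gate of its predecessors.

**Lemma 1.** *Along an execution from a unit fault, $r.d=0$ and $p.d\in\{\delta(p)-1,\delta(p)\}$ for all $p$. Action $CD$ is enabled at $p\neq r$ in exactly two cases:*

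1. *$p$ is not low and has a low predecessor, and then $CD$ makes $p$ low;*
2. *$p$ is low and has no low predecessor, and then $CD$ restores $p.d=\delta(p)$.*

*Proof.* Assume that the current values are in the stated range. A neighbor $q$ of $p$ that is not a predecessor satisfies $q.d+1\ge\delta(p)$. Hence $Dist_p$ is $\delta(p)-1$ if some predecessor is low, and $\delta(p)$ otherwise. The lemma follows by induction on steps. ∎

A *pulse* of $p$ in an execution $\gamma_0\gamma_1\cdots$ is a maximal interval of indices during which $p$ is low. Each pulse ends with a step, so an execution has at least as many steps as any one node has pulses. The converse holds up to a polynomial factor.

**Lemma 2.** *If no node has more than $P$ pulses in an execution from a unit fault, then the execution has at most $5n^2P$ steps.*

*Proof.* At most $2nP$ steps change a $d$-value. Once $p$ executes $CP$, this action stays disabled at $p$ unless a $d$-value changes, in the same step or later. So each node executes $CP$ at most $2nP+1$ times. As $P\ge1$, the total is at most $2nP+n(2nP+1)\le5n^2P$. ∎

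## 3 Step Bounds and Gains

### 3.1 Step Bounds

A *step bound* is an integer-valued function $U$ with $U(\gamma)\ge H(\gamma)$. It is *efficient* if it can be computed in polynomial time. Consider a potential with values in $\mathbb N$ that decreases at each step and can be evaluated in polynomial time. Its initial value is an efficient step bound. This remains true if the potential depends on the initial configuration, as it does in [1].

For illustration, take a unit fault. The potential of [1] decreases lexicographically when we record, in this order:

- the number of non-smooth edges whose smaller $d$-value is $k$, for $k=0,\dots,2n$;
- the number $2n^2-\sum_p p.d$;
- the number of nodes at which $CP$ is enabled.

Reading these numbers as digits in base $2n^2+1$ gives an efficient step bound of size $2^{O(n\log n)}$.

### 3.2 Gains

Fix a *target* node $z\in L_h$. We define the *gain* $F(C)$ of every set $C\subseteq L_i$ with $i\le h$, starting from $L_h$.

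For $C\subseteq L_h$, let $F(C)=1$ if $z\in C$, and $F(C)=0$ otherwise. For $i<h$, an ordering $u_1,\dots,u_k$ of $C\subseteq L_i$ divides $\mathrm{succ}(C)$ into disjoint, possibly empty, *pieces*
$$P_j=\mathrm{succ}(u_j)\setminus\mathrm{succ}(\{u_1,\dots,u_{j-1}\}).$$
We set
$$F(C)=\max_{\text{orderings of }C}\ \sum_{j=1}^kF(P_j).\tag{1}$$
In particular $F(\emptyset)=0$. We write $F(u)$ for $F(\{u\})$, and $F_z$ when the target needs to be named.

**Lemma 3.** *Let $C,C'\subseteq L_i$ with $i\le h$.*

1. *If $C\subseteq C'$, then $F(C)\le F(C')$.*
2. *$F(C\cup C')\le F(C)+F(C')$.*
3. *$F(C)\ge1$ if and only if some node of $C$ has a forward path to $z$.*
4. *If $i<h$, then $F(u)=F(\mathrm{succ}(u))$ for $u\in L_i$. If moreover the nodes of $C$ have pairwise disjoint successor sets, then $F(C)=\sum_{u\in C}F(u)$.*

*Proof.* The case $i=h$ is clear, so let $i<h$. For item 1, append $C'\setminus C$ to an optimal ordering of $C$. For item 2, restrict an optimal ordering of $C\cup C'$ to $C$ and to $C'$. The piece of each node can only grow, so item 1 applies. Item 3 follows by backward induction on $i$. In item 4, the piece of $u$ is $\mathrm{succ}(u)$ in every ordering. ∎

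For illustration, suppose that the only forward paths from $s$ to $z$ are $s,u,y,z$ and $s,u',y',z$, and that they are internally disjoint. The pieces of $\{u,u'\}$ separate $y$ from $y'$, so $F(s)=2$. Adding the edges $uy'$ and $u'y$ doubles the number of forward paths but lowers the gain to $1$.

## 4 Overview of the Proof

The first ingredient is that gains count pulses exactly. It is proved in Section 5.

> **Proposition 1.** *Consider a unit fault at $s$ in any network, and a target $z$ with $\delta(z)\ge\delta(s)$.*
>
> *(a) In some central execution, $z$ has exactly $F(s)$ pulses.*
>
> *(b) In every execution, each node with a forward path to $z$ has at most $F(s)$ pulses.*

A *block* is a graph divided into at least two layers, with edges between consecutive layers only. Its first and last layers are single nodes, the *entry* and the *exit*. Every node but the entry has a predecessor, and every node but the exit has a successor. The *gain* of a block is $F(\text{entry})$, with the exit as target. Gains multiply when blocks are placed in series.

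**Lemma 4.** *Given a block with $\beta$ nodes and gain $g$, and an integer $t\ge3$, one can build in time polynomial in $t\beta$ a unit fault $\gamma$ on $n\le t\beta$ nodes such that*
$$g^t\le H_1(\gamma)\le H(\gamma)\le5n^2g^t.$$
*Moreover, $\gamma$ is one bit away from a terminal configuration and has exactly one non-smooth edge.*

*Proof.* Chain $t$ copies of the block, identifying each exit with the next entry. Attach the first entry to a new node $s$, and attach $s$ to the root. Then $n=t(\beta-1)+3$, and the layers of the copies are layers of the network. The fault changes $s.d$ from $1$ to $0$. Only the edge from $s$ to the first entry is non-smooth.

Take the last exit as target. Multiplying the value at the exit of a copy by a positive constant multiplies all values (1) in that copy by the same constant. Hence $F(s)=g^t$. Every node has a forward path to the target, so Proposition 1 and Lemma 2 give the bounds. ∎

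The second ingredient is a supply of blocks whose gains are hard to estimate. The next two propositions are proved in Section 6.

> **Proposition 2.** *For every language $\Lambda\in\mathrm{PSPACE}$, a polynomial-time algorithm maps each word $x$ to a block with at least four nodes, an even integer $w\geq 2$, and a positive integer $A\le\mathrm{poly}(|x|)$, with the following property. The gain of the block is $wA$ if $x\in\Lambda$, and at most $w(A-\frac12)$ otherwise.*

> **Proposition 3.** *Fix $k\ge1$. From a graph with $N$ nodes and independence number $\alpha$, one can build in polynomial time a block with $2N^k+2$ nodes whose gain lies between $\alpha^k$ and $\alpha^k+kN$.*

We now derive the main results. In both theorems, the hard configurations are one bit away from a terminal one and have a single non-smooth edge.

**Theorem 1.** *Given a configuration $\gamma$ and an integer $T$ in binary, deciding whether $H(\gamma)\ge T$ is PSPACE-complete.*

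*Moreover, fix $\varepsilon>0$. Given a unit fault $\gamma$ and positive integers $T,T'$ with $T'>2^{n^{1-\varepsilon}}T$, it is PSPACE-hard to distinguish $H(\gamma)\le T$ from $H_1(\gamma)\ge T'$.*

*Proof.* For membership, guess $T$ steps one at a time, keeping the current configuration and a counter. A step raises the largest value by at most one, so polynomial space suffices. Savitch's theorem removes the nondeterminism.

For hardness, we may assume $\varepsilon=1/q$ for an integer $q\ge2$. Take the block of Proposition 2, say with $\beta$ nodes, and apply Lemma 4 with $t=(4A\beta)^q$. Set
$$T=5n^2\big(w(A-\tfrac12)\big)^t,\qquad T'=(wA)^t.$$
All this takes polynomial time. If $x\in\Lambda$ then $H_1(\gamma)\ge T'$, and otherwise $H(\gamma)\le T$.

It remains to check the gap. We have
$$5n^2\,T'/T\ \ge\ \big(1+\tfrac1{2A}\big)^t\ \ge\ 2^{t/(2A)}.$$
First, $n^{1-\varepsilon}\le t\beta/t^{\varepsilon}=t/(4A)$. Second, $4A\beta\le\sqrt t$ gives $5n^2\le t^3$ and
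$$t/(4A)\ \ge\ \beta\sqrt t\ >\ 3\log_2t\ \ge\ \log_2(5n^2).$$
Adding the two estimates yields $T'/T>2^{n^{1-\varepsilon}}$. ∎

**Theorem 2.** *Fix an integer $c\ge1$. Given a unit fault $\gamma$, it is NP-hard to distinguish $H(\gamma)\le n$ from $H_1(\gamma)>n^c$.*

*Proof.* Zuckerman [15] showed that, for every fixed $\eta>0$, it is NP-hard to distinguish $N$-node graphs with $\alpha\le N^{\eta}$ from those with $\alpha\ge N^{1-\eta}$. Take $k=5c+2$ and $\eta=1/k$.

Apply Proposition 3, then Lemma 4 with $t=k$. The network has $n_0\le k(2N^k+2)$ nodes. We may assume that $N$ is large enough that $N\ge k+1$ and $5n_0^2\le N^{3k}$. Attach leaves to the root, in their terminal states, until there are $n=N^{5k}$ nodes. These leaves are never enabled and affect no other node.

If $\alpha\le N^{1/k}$, the gain is at most $(k+1)N\le N^2$, so $H(\gamma)\le N^{3k}N^{2k}=n$. If $\alpha\ge N^{1-1/k}$, the gain is at least $N^{k-1}$, so $H_1(\gamma)\ge N^{k(k-1)}>n^c$. ∎

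These theorems limit potential functions. They also limit bounds proved separately for each configuration. A *checker* is a polynomial-time algorithm that reads $\gamma$, an integer $B$ and a certificate, and accepts only if $H(\gamma)\le B$.

**Corollary 1.** *Fix $\varepsilon>0$ and $c\geq1$.*

1. *Unless P = PSPACE, no efficient step bound satisfies $U\le2^{n^{1-\varepsilon}}H$ on all unit faults.*
2. *Unless P = NP, no efficient step bound satisfies $U\le(nH)^c$ on all unit faults.*
3. *Unless NP = PSPACE, no checker accepts, for every unit fault, a polynomial-size certificate of some bound $B\le2^{n^{1-\varepsilon}}H$.*

*Proof.* For item 1, testing $U(\gamma)<T'$ would decide the problem of Theorem 1. For item 2, we may take $c$ to be an integer. Testing $U(\gamma)\le n^{2c}$ would then decide the problem of Theorem 2 with exponent $2c$. For item 3, guessing $B<T'$ and a certificate would put the complement of every PSPACE language in NP. ∎

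## 5 An Exact Count of Pulses

We prove Proposition 1 in two steps. We first turn optimal orderings into a schedule, and then extract orderings from an arbitrary execution. The last subsection gives two further consequences. Throughout, $h=\delta(z)$.

### 5.1 From Orderings to a Schedule

Call a configuration *ready for* $C\subseteq L_i$ if:

- the low nodes of $L_i$ are exactly those of $C$;
- no node of a later layer is low;
- no node of $C$ has a low predecessor.

The unit fault is ready for $\{s\}$. Proposition 1(a) therefore follows from the next lemma, after completing the execution with $CP$ actions.

**Lemma 5.** *Let a configuration reached from a unit fault be ready for $C\subseteq L_i$, with $i\le h$. There is a sequence of single-node $CD$ steps, within $L_i,\dots,L_h$, that leaves no low node in these layers and restores $z$ exactly $F(C)$ times.*

*Proof.* We use backward induction on $i$. If $i=h$, restore the nodes of $C$ one by one.

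Otherwise, take an optimal ordering $u_1,\dots,u_k$ of $C$ and process $j=k,k-1,\dots,1$. Before index $j$ is processed, the low nodes of $L_i$ are $u_1,\dots,u_j$, and later layers have no low node.

Make the nodes of $P_j$ low one by one, which is possible since $u_j$ is low. Then restore $u_j$, which has no low predecessor. No node of $P_j$ is a successor of $u_1,\dots,u_{j-1}$, so the configuration is now ready for $P_j$. Apply the induction hypothesis to $P_j$.

In total, $z$ is restored $\sum_jF(P_j)=F(C)$ times. ∎

### 5.2 From an Execution to Orderings

Fix any execution $\gamma_0\gamma_1\cdots$ from the unit fault, and a total order on the nodes. By Lemma 1 and induction on layers, no node before the layer of $s$ is ever low. So the only pulse in the layers up to $L_{\delta(s)}$ is the initial pulse of $s$.

We give a parent to every other pulse. Let $\pi=[a,b]$ be a pulse of a node $y$ with $\delta(y)>\delta(s)$. By Lemma 1, some predecessor of $y$ is low in $\gamma_{a-1}$, and none is low in $\gamma_b$. Let $\tau\ge a-1$ be the least index such that no predecessor of $y$ is low in $\gamma_{\tau+1}$. Some predecessor is low in $\gamma_\tau$; let $u$ be the smallest. Then $u$ has a pulse ending at $\tau$, which we call the *parent* of $\pi$. By construction:

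- **(P1)** $\tau+1\in\pi$;
- **(P2)** no predecessor of $y$ is low in $\gamma_{\tau+1}$;
- **(P3)** no predecessor of $y$ smaller than $u$ is low in $\gamma_\tau$.

By (P1), all children of a pulse $\rho$ share an index, so they belong to distinct nodes. Let $C(\rho)$ be the set of these nodes. Since siblings overlap in time, only the last one to end can be the parent of a pulse at a common successor. The next lemma makes this precise.

**Lemma 6.** *Let $\rho$ be a pulse of a node of $L_{i-1}$ with $i<h$, and let $\pi_1,\dots,\pi_k$ be its children. Then $\sum_jF(C(\pi_j))\le F(C(\rho))$.*

*Proof.* Let $\rho$ end at $\tau$. Let $\pi_j$ be a pulse of $u_j$ ending at $b_j$. Number the children so that $b_1\ge\dots\ge b_k$, with smaller nodes first in case of a tie. This is an ordering of $C(\rho)$; let $P_1,\dots,P_k$ be its pieces. By (1) and Lemma 3(1), it suffices to show $C(\pi_j)\subseteq P_j$.

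Let $y\in C(\pi_j)$, so that $y\in\mathrm{succ}(u_j)$. Suppose that also $y\in\mathrm{succ}(u_l)$ for some $l<j$. By (P1), $\tau+1\le b_j\le b_l$, and $u_l$ is low from index $\tau+1$ to index $b_l$.

If $b_l>b_j$, then $u_l$ is low in $\gamma_{b_j+1}$. This contradicts (P2) for the child of $\pi_j$ at $y$. If $b_l=b_j$, then $u_l$ is smaller than $u_j$ and is low in $\gamma_{b_j}$. This contradicts (P3). ∎

*Proof of Proposition 1(b).* For $\delta(s)<i\le h$, let $S_i$ be the sum of $F(C(\rho))$ over all pulses $\rho$ of nodes of $L_{i-1}$. The first of these sums has one term, which is at most $F(\mathrm{succ}(s))=F(s)$. Each pulse in $L_i$ has exactly one parent, so Lemma 6 gives $S_{i+1}\le S_i$ for $i<h$.

Let $v\in L_i$ have a forward path to $z$. Its pulses have distinct parents $\rho$, and each satisfies $F(C(\rho))\ge1$ by Lemma 3(3). So $v$ has at most $S_i\le F(s)$ pulses.

In earlier layers only $s$ has a pulse, and $F(s)\ge1$ if $s$ has a forward path to $z$. ∎

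### 5.3 The Largest Gain and Efficient Bounds

The recurrence determines the worst effect that a unit fault can have on a node.

**Theorem 3.** *After a unit fault in a network with $n\ge3$ nodes, no node changes its $d$-value more than $2\cdot3^{(n-3)/6}$ times. For every $n\equiv3\pmod6$, a central execution on some $n$-node network attains this bound.*

*Proof.* Each pulse accounts for at most two changes, so we bound $F(s)$ for an arbitrary target $z$. Let $i=\delta(s)$. If $h\le i$, then $z$ has at most one pulse. Assume $h>i$ and put $m_j=F(L_j)$.

We have $m_{h-1}=m_h=1$. For $j\le h-2$, Lemma 3 gives
$$m_j\le\sum_{y\in L_{j+1}}F(y)\le|L_{j+1}|\,m_{j+2}.$$
Hence $m_jm_{j+1}\le|L_{j+1}|\,m_{j+1}m_{j+2}$. Also, $F(s)\le m_i$ and $F(s)=F(\mathrm{succ}(s))\le m_{i+1}$. Therefore
$$F(s)^2\le m_im_{i+1}\le\prod_{j=i+1}^{h-1}|L_j|\le3^{(n-3)/3}.$$
The last inequality holds because $x\le3^{x/3}$ for every positive integer $x$, and these layers avoid $r$, $s$ and $z$.

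For $n=6t+3$, take the layers $\{r\}$, $\{s\}$, then $t$ pairs of layers with three nodes in each layer, then $\{z\}$. Join the two layers of each pair by a perfect matching. Join all other consecutive layers completely. Each matching splits a full layer into three pieces, and each complete join turns a non-empty set into a full layer. So $F(s)=3^t$, and Proposition 1(a) applies. ∎

Theorem 2 excludes polynomially tight efficient bounds. For unit faults, slightly weaker bounds exist, and large degrees are necessary for hardness.

**Theorem 4.** *On unit faults in networks of maximum degree $\Delta$:*

1. *a step bound $U\le5n^2H$ can be computed in time $2^\Delta\,\mathrm{poly}(n)$;*
2. *a step bound $U\le5n^2H^{\log_2n}$ can be computed in time $\mathrm{poly}(n)$.*

*Proof.* Let $\Phi$ be the maximum of $F_z(s)$ over the targets with $\delta(z)\ge\delta(s)$. By Proposition 1 and Lemma 2, $\Phi\le H\le5n^2\Phi$.

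(1) For non-empty $C$, choosing the last node of the ordering in (1) gives
$$F(C)=\max_{u\in C}\Big[F(C\setminus\{u\})+F\big(\mathrm{succ}(u)\setminus\mathrm{succ}(C\setminus\{u\})\big)\Big].$$
Every set needed to evaluate $F(s)$ lies in the successor set of a single node. There are at most $n2^\Delta$ such sets, so dynamic programming computes $U=5n^2\Phi$ in the stated time.

(2) Fix $z$. A *fork* at $v$ is a pair of forward paths $v,u,y$ and $v,u',y'$, not going beyond $L_h$, with $y'\notin\mathrm{succ}(u)$. Define $\ell(v)=F(v)$ on $L_h$. In earlier layers, let $\ell(v)$ be the maximum of:

- $0$;
- $\ell(u)$, over $u\in\mathrm{succ}(v)$;
- $2\min(\ell(y),\ell(y'))$, over the forks at $v$.

These values are computable in polynomial time. Each is zero or a power of two, and $\ell(v)=0$ exactly when $F(v)=0$. A fork gives $F(v)\ge F(\{u,u'\})\ge F(y)+F(y')$, so $\ell\le F$ by induction.

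We show by induction on $\sigma\ge0$ that $\ell(v)\le2^\sigma$ implies $F(v)\le n^\sigma$. Call $y$ *heavy* if $\ell(y)\ge2^\sigma$. Any other node has gain at most $\lambda$, where $\lambda=0$ if $\sigma=0$ and $\lambda=n^{\sigma-1}$ otherwise.

Let $\ell(v)\le2^\sigma$, and let $C\subseteq\mathrm{succ}(v)$ be non-empty and lie in $L_j$ with $j<h$. In an optimal ordering of $C$, at most one piece contains a heavy node. Indeed, two such pieces would form a fork and give $\ell(v)\ge2^{\sigma+1}$. By Lemma 3(2),
$$F(C)\le F(P)+\lambda|L_{j+1}|$$
for the piece $P$ of some $u\in C$. Since $P\subseteq\mathrm{succ}(u)$ and $\ell(u)\le2^\sigma$, we can repeat the argument with $P$, until the set is empty or lies in $L_h$. Starting from $C=\mathrm{succ}(v)$, this gives $F(v)\le1+(n-1)\lambda\le n^\sigma$.

Finally, let $2^\sigma$ be the largest value of $\ell(s)$ over all targets. Then $2^\sigma\le\Phi\le n^\sigma$. So $U=5n^2n^\sigma$ is a step bound, and $U\le5n^2H^{\log_2n}$. ∎

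## 6 Blocks with Hard Gains

This section proves Propositions 2 and 3. The difficulty is that the algorithm is monotone and the daemon is unconstrained, so no gadget can force a move. We rely on the set difference in (1), which acts as a negation, and we arrange that applying it is optimal for the daemon.

### 6.1 An Exchange Lemma

**Lemma 7.** *Let $K$ and $X$ be disjoint subsets of a layer before the target's. Assume that the nodes of $X$ have pairwise disjoint successor sets, and that $F(f)=\sum_{y\in\mathrm{succ}(f)}F(y)$ for all $f\in X$. Then some optimal ordering of $K\cup X$ lists $X$ first.*

*Proof.* Take an optimal ordering, with pieces $P_u$, and let $Y=\mathrm{succ}(X)$. The pieces are disjoint, and those of the nodes of $X$ lie in $Y$. By Lemma 3(2),
$$\sum_{u\in K\cup X}F(P_u)\le\sum_{y\in Y}F(y)+\sum_{u\in K}F(P_u\setminus Y).$$
By the assumptions, the right-hand side is the value of the ordering obtained by moving $X$ to the front. ∎

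The assumptions hold in particular when the nodes of $X$ each have one successor, and these successors are distinct.

For illustration, let two consecutive layers be copies of $\{\star\}\cup W$. Join each element of $W$ to its own copy, and join $\star$ to the whole next layer. For $X\subseteq W$, Lemma 7 gives
$$F(\{\star\}\cup X)=\sum_{f\in X}F(f)+F(\{\star\}\cup(W\setminus X)),$$
where the last set lies in the next layer. Thus the piece of $\star$ carries the complement of $X$. Two such transitions restore $X$ and add a total gain that does not depend on $X$. This provides a memory.

### 6.2 Proof of Proposition 2

*The source problem.* Consider a CNF formula with $m$ clauses on the variables $x_1,\dots,x_{2k}$, where $k\ge1$. The variables are set in order. A player who sees the earlier values sets the odd ones, and fair coins set the even ones [13].

For every $\Lambda\in\mathrm{PSPACE}$, a word $x$ can be mapped in polynomial time to such a formula with the following property. If $x\in\Lambda$, some strategy satisfies the formula with probability $1$. Otherwise, every strategy satisfies it with probability at most $\frac12$.

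This is a standard form of IP = PSPACE [14], whose protocol has public coins and perfect completeness. The player supplies the prover's messages, followed by the gate values of the verifier's final test. The clauses check these gates and acceptance. Unused variables make the turns alternate.

We view clauses as lists of literal occurrences. Let $O_i^b$ be the set of occurrences of $x_i$ that are true when $x_i=b$. By adding tautologies $(x_i\vee x_i\vee\neg x_i)$ or $(x_i\vee\neg x_i\vee\neg x_i)$, counted in $m$, we ensure $|O_i^0|=|O_i^1|$. Let $W_i$ be the set of all occurrences of $x_1,\dots,x_i$, with $W_0=\emptyset$.

For $X\subseteq W_{2k}$, let $V_{2k}(X)$ be the number of clauses containing an occurrence from $X$. For $X\subseteq W_{i-1}$, define
$$V_{i-1}(X)=\begin{cases}\max_{b\in\{0,1\}} V_i(X\cup O_i^b)&\text{if } i \text{ is odd},\\[2pt] \frac12\sum_{b\in\{0,1\}}V_i(X\cup O_i^b)&\text{if } i\text{ is even}.\end{cases}$$
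Then $V_0(\emptyset)$ is the best expected number of satisfied clauses. It equals $m$ if $x\in\Lambda$, and is at most $m-\frac12$ otherwise.

*The block.* Each layer consists of fresh copies of the objects named below. The block has *interface* layers $I_i=\{\star\}\cup W_i$ for $0\le i\le2k$. Its entry is the single node of $I_0$.

After $I_{2k}$ comes a layer made of $\star$ and the $m$ clauses. The node $\star$ of $I_{2k}$ is joined to this whole layer, and each occurrence is joined to its clause. The whole layer is then joined to the exit.

We now connect $I_{i-1}$ to $I_i$, writing $W=W_{i-1}$. The layer after $I_{i-1}$ is $J=\{\star_0,\star_1\}\cup W$. If $i$ is odd, $I_i$ comes next. If $i$ is even, two further layers $J'_0\cup J'_1$ and $J''_0\cup J''_1$ come before $I_i$. Each *half* $J'_b$ or $J''_b$ is a copy of $\{\star\}\cup W$. The edges are as follows, for $b\in\{0,1\}$.

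| Case | From | Successors of the star node | Successors of $f\in W$ |
|---|---|---|---|
| all $i$ | $I_{i-1}$ | $\star$: all of $J$ | $f$ in $J$ |
| $i$ odd | $J$ | $\star_b$: $\{\star\}\cup W\cup O_i^b$ in $I_i$ | $f$ in $I_i$ |
| $i$ even | $J$ | $\star_b$: all of $J'_b$ | $f$ in $J'_0$ and $f$ in $J'_1$ |
| $i$ even | $J'_b$ | $\star$: all of $J''_b$ | $f$ in $J''_b$ |
| $i$ even | $J''_b$ | $\star$: $\{\star\}\cup W\cup O_i^b$ in $I_i$ | $f$ in $I_i$ |

This is a block, and it is built in polynomial time. The next lemma shows that its gains reproduce the values of the game.

**Lemma 8.** *Set $w_{2k}=a_{2k}=1$, and*
$$(w_{i-1},a_{i-1})=\begin{cases}(w_i,\ a_i+|W_{i-1}|+|O_i^0|)&\text{if } i\text{ is odd},\\ (2w_i,\ a_i+2|W_{i-1}|)&\text{if } i\text{ is even}.\end{cases}$$
*In the layer $I_i$, every occurrence has gain $w_i$, and for every $X\subseteq W_i$,*
$$F(\{\star\}\cup X)=w_i\,(a_i+V_i(X)).$$

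*Proof.* We use backward induction on $i$. In this proof, a superscript on $F$ names the layer or half that contains its argument.

*Base case.* Every non-empty subset of the clause layer has gain $1$. So each occurrence in $I_{2k}$ has gain $1$, and $F(\{\star\}\cup X)$ is the largest number of non-empty pieces. The piece of $\star$ always contains the next $\star$. The other non-empty pieces are distinct clauses that meet $X$, and all such clauses appear when $\star$ is listed last. The gain is therefore $1+V_{2k}(X)$.

*Induction step.* Assume the claim for $I_i$. Write $W=W_{i-1}$ and $w=w_i$. Let $X\subseteq W$ and $\bar X=W\setminus X$. Lemma 7 applies in $I_{i-1}$ and gives
$$F^{I_{i-1}}(\{\star\}\cup X)=\sum_{f\in X}F^J(f)+F^J(\{\star_0,\star_1\}\cup\bar X).\tag{2}$$

*Suppose that $i$ is odd.* Occurrences in $J$ and $I_{i-1}$ have gain $w$. By Lemma 7, we may order $\{\star_0,\star_1\}\cup\bar X$ as $\bar X,\star_b,\star_{1-b}$ for some $b$. The last two pieces are then $\{\star\}\cup X\cup O_i^b$ and $O_i^{1-b}$.

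Since $i<2k$, the occurrences in $I_i$ have pairwise disjoint successor sets. By Lemma 3(4), $F(O_i^{1-b})=w|O_i^{1-b}|=w|O_i^0|$ for both values of $b$. So (2) equals
$$w|X|+w|\bar X|+w|O_i^0|+\max_b\,w\big(a_i+V_i(X\cup O_i^b)\big)=w_{i-1}\big(a_{i-1}+V_{i-1}(X)\big).$$

*Suppose that $i$ is even.* Occurrences in $J''_b$ and $J'_b$ have gain $w$. Within one half, they each have one successor, and these are distinct. Applying Lemma 7 twice,
$$\begin{aligned}F^{J'_b}(\{\star\}\cup X)&=w|X|+F^{J''_b}(\{\star\}\cup\bar X)\\&=w|X|+w|\bar X|+F^{I_i}(\{\star\}\cup X\cup O_i^b)\\&=w\big(|W|+a_i+V_i(X\cup O_i^b)\big).\end{aligned}$$

An occurrence in $J$ has two successors, whose own successor sets are disjoint. By Lemma 3(4), its gain is $2w$, the sum of the gains of these two successors. Hence occurrences in $I_{i-1}$ have gain $2w$, and Lemma 7 applies in $J$.

After $\bar X$ is listed, the piece of $\star_b$ is $\{\star\}\cup X$ in $J'_b$, whichever star comes first. So (2) equals
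$$2w|X|+2w|\bar X|+\sum_bw\big(|W|+a_i+V_i(X\cup O_i^b)\big)=w_{i-1}\big(a_{i-1}+V_{i-1}(X)\big).\qquad∎$$

By Lemma 8, the gain of the block is $2^k(a_0+V_0(\emptyset))$, where $a_0\le1+4k|W_{2k}|$. Proposition 2 follows with $w=2^k$ and $A=a_0+m$. ∎

### 6.3 Proof of Proposition 3

The argument is the product technique used in [5] for induced and semi-induced matchings. We include it for completeness.

Let $Q$ be the given graph. The block has four layers: the entry, two copies $M$ and $M'$ of $V(Q)^k$, and the exit. The entry is joined to all of $M$, and the exit to all of $M'$. A tuple $u\in M$ is joined to $y\in M'$ if $u=y$ as tuples, or if $u_jy_j$ is an edge of $Q$ for some coordinate $j$.

Every non-empty subset of $M'$ has gain $1$. So the gain of the block is the largest number of non-empty pieces in an ordering of $M$.

For the lower bound, let $S$ be a maximum independent set of $Q$, and list $S^k$ first. The piece of each tuple of $S^k$ contains its own copy. This gives $\alpha^k$ non-empty pieces.

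For the upper bound, fix an ordering. Consider first the tuples whose piece contains their own copy. No two of them are adjacent in any coordinate, since the earlier one would take the copy of the later one. Their projection on each coordinate is thus independent, so there are at most $\alpha^k$ of them.

Any other tuple $u$ with a non-empty piece has in that piece some $y$ such that $u_jy_j$ is an edge, for some $j$. Then $u$ is the first tuple in the ordering whose $j$-th coordinate is $u_j$, since an earlier one would take $y$. There are at most $kN$ such tuples. ∎

## 7 Conclusion

The convergence of Dolev *et al*'s algorithm has an explicit and efficiently computable witness [1]. The number of steps it may take from a given configuration is nevertheless PSPACE-hard to approximate within $2^{n^{1-\varepsilon}}$. The hardness needs only one flipped bit, values that never exceed the true distances, and no simultaneous moves. Unless P = PSPACE, no efficient refinement of the potential function can therefore be close to tight on every configuration.

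Sharp bounds over whole classes of instances remain possible, as Theorem 3 shows for unit faults. We leave two questions open. Does the hardness persist in bounded degree when larger faults are allowed? Does it persist when one maximizes over all initial configurations with values below a given bound?

## References

1. K. Altisen, M. Bozga. Revisited convergence of Dolev *et al*'s BFS spanning tree algorithm. arXiv:2502.17035, 2025.
2. K. Altisen, P. Corbineau, S. Devismes. Certification of an exact worst-case self-stabilization time. ICDCN 2021.
3. K. Altisen, P. Corbineau, S. Devismes. Certified round complexity of self-stabilizing algorithms. DISC 2023.
4. J. Brzozowski, Z. Ésik. Hazard algebras. *Formal Methods in System Design* 23, 2003.
5. P. Chalermsook, B. Laekhanukit, D. Nanongkai. Graph products revisited: tight approximation hardness of induced matching, poset dimension and more. SODA 2013.
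6. S. Devismes, D. Ilcinkas, C. Johnen, F. Mazoit. Making local algorithms efficiently self-stabilizing in arbitrary asynchronous environments. arXiv:2307.06635, 2023.
7. S. Devismes, C. Johnen. Silent self-stabilizing BFS tree algorithms revisited. *Journal of Parallel and Distributed Computing* 97, 2016. Preprint arXiv:1509.03815.
8. E. W. Dijkstra. Self-stabilizing systems in spite of distributed control. *Communications of the ACM* 17, 1974.
9. S. Dolev, A. Israeli, S. Moran. Self-stabilization of dynamic systems assuming only read/write atomicity. *Distributed Computing* 7, 1993.
10. A. Fabrikant, C. H. Papadimitriou. The complexity of game dynamics: BGP oscillations, sink equilibria, and beyond. SODA 2008.
11. J. Fearnley, R. Savani. The complexity of the simplex method. STOC 2015.
12. E. Jahier, K. Altisen, S. Devismes. Exploring worst cases of self-stabilizing algorithms using simulations. SSS 2023.
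13. C. H. Papadimitriou. Games against nature. *Journal of Computer and System Sciences* 31, 1985.
14. A. Shamir. IP = PSPACE. *Journal of the ACM* 39, 1992.
15. D. Zuckerman. Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. *Theory of Computing* 3, 2007.
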